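\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}

\begin{document}

\title{Instance-Optimal Pseudo-Mean Search for Mean-Variance Optimization in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The global algorithm of Xia and Ma for steady-state mean-variance optimization in unichain Markov decision processes (MDPs) solves one standard MDP for each of a sequence of pseudo means. It stops after at most $2|\D|+1$ solves, where $\D$ is the policy space. We study how much can be saved by algorithms that see the MDP only through the means and variances returned by such solves. In the worst case almost nothing can: the best deterministic bound is $2|\D|-1$ for $|\D|\ge2$. On individual instances the saving can be exponential. Let $N^*$ be the least number of solves that certifies the optimum of a given instance. We show that a simple rule uses at most $3N^*$ solves, plus a constant depending only on the risk weight and the reward range, and that no deterministic algorithm has a factor below $2$. On an MDP with $4n+2$ states this rule uses at most $8$ solves, while both algorithms of Xia and Ma need at least $2^{n-3}$. We also minimize the total variance of rewards of fixed dimension $k$. When the minimum is positive, the best deterministic guarantee has order exactly $(N^*)^{\lceil k/2\rceil}$. A constant factor is therefore attainable there if and only if $k\le2$.
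\end{abstract}

\section{Introduction}\label{section_intro}

The mean-variance criterion of \cite{Markowitz52} trades expected reward against its variability. In a Markov decision process (MDP), the steady-state variance is measured around a mean that depends on the whole policy, so it is not the average of a fixed cost and dynamic programming does not apply directly. Classical treatments use mathematical programs over state-action frequencies \citep{Filar89,Huang94}.

A more recent approach replaces the true mean by a free parameter $y$, the pseudo mean. Each $y$ gives a standard MDP $\M(y)$. \cite{Xia16,Xia20} used this idea to find local optima. \cite{XiaMa23} showed that solving $\M(y)$ rules out an interval of means, and obtained a global algorithm that solves at most $2|\D|+1$ standard MDPs, where $\D$ is the policy space. The approach has since been extended to the Sharpe ratio \citep{Ma25}. In the experiments of Xia and Ma, far fewer solves are used than their bound allows. This leaves two questions: whether the bound can be improved, and whether the number of solves is close to what the instance at hand requires.

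The second question is one of instance optimality in the sense of \cite{Fagin03}, and it has been studied for other black-box problems. For Lipschitz functions of one variable, \cite{Hansen91} proved that the method of \cite{Piyavskii72} and \cite{Shubert72} finds a certified $\varepsilon$-optimal point within a factor $4$ of the best possible number of evaluations. In higher dimensions, \cite{Bachoc21} gave instance-dependent bounds that match up to a factor of order $\log(1/\varepsilon)$ when the Lipschitz constant is overestimated. For approximating a Pareto curve by weighted-sum optimizations, \cite{DDY16} showed that no algorithm attains a constant factor. These results concern approximation and do not settle the exact problem considered here.

In this paper, we consider all algorithms that learn about a unichain MDP only from the means and variances of optimal policies of the problems $\M(y)$. We count the number of solves, and compare it with the size $N^*$ of a smallest set of solves that certifies the optimum.

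For scalar rewards, we prove that querying the lowest point of a lower bound takes at most $3N^*$ solves, plus a constant depending only on the risk weight and the reward range (Theorem~\ref{thm_three}). No deterministic algorithm has a factor below $2$, and none has a worst-case bound below $2|\D|-1$ (Theorem~\ref{thm_two}). The algorithms of Xia and Ma are thus almost optimal in the worst case. However, they can need exponentially many solves on instances where our rule needs at most $8$ (Theorem~\ref{thm_example}).

We then determine how far instance optimality extends, by minimizing the total variance of rewards of fixed dimension $k$. We give an algorithm that uses $O_k(|\D|)$ solves, and $O_k((N^*)^{\lceil k/2\rceil})$ solves when the minimum is positive (Theorem~\ref{thm_upper}). No deterministic algorithm improves the order of the latter bound (Theorem~\ref{thm_lower}). So a constant factor is still possible for $k=2$ and is impossible for every $k\ge3$.

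Section~\ref{section_model} defines the problems and the class of algorithms. Section~\ref{section_result} proves the upper and lower bounds. Section~\ref{section_example} gives the exponential separation, and Section~\ref{section_conclusion} lists what remains open.

\section{Problem Formulation}\label{section_model}

Consider a finite MDP whose action sets may depend on the state. Let $\D$ be its set of stationary deterministic policies, and assume that each $d\in\D$ induces a unichain with stationary distribution $\pi^d$. The rewards $r(i,a)$ lie in a known box $\Omega=[\underline r,\overline r]^k$ with $\underline r<\overline r$. With $\|\cdot\|$ the Euclidean norm, the steady-state mean and variance are
\[
\mu^d=\sum_i\pi^d(i)\,r(i,d(i)),\qquad
\sigma^d=\sum_i\pi^d(i)\,\|r(i,d(i))-\mu^d\|^2 .
\]
We seek a policy $d^*$ attaining $\eta^*=\min_{d\in\D}\eta^d$ in one of two problems:
\begin{align*}
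\text{(P0):}&\qquad \eta^d=\beta\sigma^d-\mu^d, && k=1,\quad \beta>0;\\
\text{(PV):}&\qquad \eta^d=\sigma^d, && k\ge1,\quad \Omega=[0,1]^k .
\end{align*}
Problem (P0) is that of \cite{XiaMa23}, and (PV) is the vector form of the variance minimization in their Remark~4. In (PV) we put $\beta=1$.

For $y\in\R^k$, let $\M(y)$ be the average-cost MDP with cost $\beta(r-y)^2-r$ in (P0) and $\|r-y\|^2$ in (PV). The second moment about $y$ equals $\sigma^d+\|y-\mu^d\|^2$, so the optimal value of $\M(y)$ is
\begin{equation}\label{eq_inner}
\tilde\eta^*(y)=\min_{d\in\D}\{\eta^d+\beta\|y-\mu^d\|^2\}.
\end{equation}

An \emph{algorithm} knows only $\beta$ and $\Omega$. It makes \emph{queries} $y\in\R^k$ adaptively, and each query costs one solve. The \emph{answer} is the pair $(\mu^d,\sigma^d)$ of an optimal policy $d$ of $\M(y)$. An \emph{instance} is an MDP together with an arbitrary fixed rule for breaking ties. Other computation is done in exact arithmetic and is not counted.

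A finite set of queries is a \emph{certificate} if its best answer is globally optimal in every instance that gives the same answers. An algorithm must stop on every instance, and may stop only when its queries form a certificate. Both algorithms of Xia and Ma belong to this class. We write $N^*$ for the least size of a certificate of the given instance. Every algorithm, even one designed for that instance, needs at least $N^*$ solves.

\section{Main Results}\label{section_result}

We first describe which answers can occur. Put $\phi(m)=\sum_{j=1}^k(m_j-\underline r)(\overline r-m_j)$, and call a pair $(m,\sigma)$ \emph{feasible} if $m\in\Omega$ and $0\le\sigma\le\phi(m)$.

\begin{lemma}[Feasible pairs]\label{lem_real}
Every pair $(\mu^d,\sigma^d)$ is feasible. Any $n$ feasible pairs are the pairs of the policies of some unichain MDP with $|\D|=n$.
\end{lemma}

\begin{proof}
The first claim follows by averaging $\sum_j(r_j-\underline r)(\overline r-r_j)\ge0$.

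For the second, a distribution on the corners of $\Omega$ with mean $m$ has variance $\phi(m)$. Mixing it with the point mass at $m$ gives every smaller variance. So the $a$-th pair belongs to a distribution with finitely many atoms $x_{a0},x_{a1},\dots\in\Omega$ and positive weights $w_{a0},w_{a1},\dots$.

Take a hub state with actions $a=1,\dots,n$, where action $a$ has reward $x_{a0}$. For $i\ge1$ add a one-action state $(a,i)$ with reward $x_{ai}$. From the hub under action $a$, and from every state $(a,\cdot)$, move to the hub with probability $w_{a0}$ and to $(a,i)$ with probability $w_{ai}$. The hub is reachable from every state, so each policy is unichain. The policy choosing $a$ has the $a$-th reward distribution in steady state.
\end{proof}

Represent policy $d$ by the point $p^d=(\mu^d,\sqrt{(\eta^d-\eta^*)/\beta})\in\R^{k+1}$. Optimal policies are those at height zero. By \eqref{eq_inner},
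\[
\rho(y):=\sqrt{(\tilde\eta^*(y)-\eta^*)/\beta}=\min_{d\in\D}\|p^d-(y,0)\| .
\]
Thus a query returns a nearest point, and $\rho$ is $1$-Lipschitz. An algorithm cannot evaluate $\rho$, because it does not know $\eta^*$. For $k=1$ we write $I(y)=[y-\rho(y),y+\rho(y)]$, and let $\mu_{\min},\mu_{\max}$ be the extreme means.

After queries $y_1,\dots,y_t$, let $U$ be the best objective value among the answers, and put
\begin{align}
L(m)&=\max_{i\le t}\{\tilde\eta^*(y_i)-\beta\|m-y_i\|^2\}\nonumber\\
&=\eta^*-\beta\min_{i\le t}\{\|m-y_i\|^2-\rho(y_i)^2\}.\label{eq_L}
\end{align}
Both are computable from the answers, and $U\le\tilde\eta^*(y_i)$ for all $i$. Further queries can only increase $L$ and decrease $U$.

\begin{lemma}[Dominance and its converse]\label{lem_dom}
\leavevmode
\begin{enumerate}
\item[(a)] Every policy satisfies $\eta^d\ge L(\mu^d)$. If $L\ge U$ on $\Omega$, the queries form a certificate.
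\item[(b)] If the queries form a certificate, no feasible pair $(m,\sigma)$ has an objective value $e$ with $L(m)\le e<\eta^*$.
\item[(c)] In (P0), the intervals $I(y_i)$ of a certificate cover every $m\in\Omega$ with $0<\eta^*+m\le\beta\phi(m)$. In particular, they cover every $m\in[\mu_{\min},\mu_{\max}]$ with $m>-\eta^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq_inner}.

For (b), suppose that such a pair exists, and use Lemma~\ref{lem_real} to realize it together with the answers. Since $e+\beta\|y_i-m\|^2\ge\tilde\eta^*(y_i)$, all the answers remain valid. None of them is globally optimal in the new instance, a contradiction.

For (c), an uncovered $m$ has $L(m)<\eta^*$. Choose $e$ with $\max\{L(m),-m\}<e<\eta^*$. Then $(m,(e+m)/\beta)$ is feasible, contradicting (b). Finally, $\eta^*+\mu^d\le\beta\sigma^d\le\beta\phi(\mu^d)$ for all $d$. Since $\phi$ is concave, $\eta^*+m\le\beta\phi(m)$ holds on $[\mu_{\min},\mu_{\max}]$.
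\end{proof}

\noindent\textbf{Remark~1.} Part (a) rests on the same inequality as Lemma~4 of \cite{XiaMa23}. It discards all means within $\sqrt{(\tilde\eta^*(y)-U)/\beta}$ of $y$. Their radius $|y-\mu^d|$ results from using the value of the policy $d$ just returned in place of $U$.

\medskip
For (P0) we always query the lowest point of $L$. This is the selection rule of Piyavskii and Shubert, with parabolas in place of cones as in \cite{Breiman93}. The function $L(m)+\beta m^2$ is piecewise linear, so it suffices to inspect its breakpoints and the ends of $\Omega$.

\begin{algorithm}[htbp]
\caption{Lowest-bound search for (P0).}\label{algo1}
\begin{algorithmic}[1]
\State Query $\underline r$ and $\overline r$.
\While{$\min_\Omega L<U$}
\State Query a minimizer of $L$ on $\Omega$, and update $L$ and $U$.
\EndWhile
\State \Return the best policy found.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Three queries per interval]\label{lem_three}
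For every $c\in\R$, at most three queries made in the loop of Algorithm~\ref{algo1} lie in $I(c)$.
\end{lemma}

\begin{proof}
When a loop query $x$ is chosen, $L(x)\le L(\mu^{d^*})\le\eta^*$ and $L(x)<U$. By \eqref{eq_L}, every earlier query $y$ therefore satisfies
\begin{equation}\label{eq_Q}
|x-y|\ge\rho(y),\quad\text{strictly if $U=\eta^*$ when $x$ is chosen.}
\end{equation}
Also $x\ne y$, because $L(y)\ge\tilde\eta^*(y)\ge U$. In particular, $x$ is interior to $\Omega$.

Let $x<x'\le c$ be loop queries in $I(c)$. The Lipschitz property gives
\begin{equation}\label{eq_half}
\rho(x')\ge\rho(c)-(c-x')\ge x'-x>0 .
\end{equation}

\emph{Claim 1. If $x'<c$ or $x>c-\rho(c)$, then $x$ is queried before $x'$.}
Otherwise \eqref{eq_Q} forces equality in both weak inequalities of \eqref{eq_half}. Then $x=c-\rho(c)$, and hence $x'<c$. The point $p$ of the policy returned at $x'$ satisfies
\[
\rho(c)\le\|p-(c,0)\|\le\|p-(x',0)\|+(c-x')=\rho(c).
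\]
Equality in the triangle inequality puts $p$ on the horizontal axis. So $U=\eta^*$ when $x$ is chosen. The strict form of \eqref{eq_Q} now contradicts \eqref{eq_half}.

\emph{Claim 2. If $x$ is queried before $x'$, there is a query $y>x'$, made before $x'$, such that no query made after $x'$ lies in $(x',y)$.}
When $x'$ is chosen, it is an interior maximizer of $m\mapsto\min_i\{(m-y_i)^2-\rho(y_i)^2\}$. The minimum at $x'$ is attained by some query $y>x'$, since otherwise the function would increase to the right of $x'$. Comparing with the term of $x$ and using \eqref{eq_half},
\[
(y-x')^2\le\rho(y)^2+(x'-x)^2\le\rho(y)^2+\rho(x')^2 .
\]
A later query in $(x',y)$ would give $y-x'\ge\rho(y)+\rho(x')$ by \eqref{eq_Q}. This contradicts the last display if $\rho(y)>0$. If $\rho(y)=0$, then $U=\eta^*$, so the inequality is strict and again contradicts the display.

Both claims have mirror images on the right of $c$. Suppose that at some time $I(c)$ contains four loop queries, and take $x_1<x_2<x_3<x_4$ with no other query between them. Either $x_2<c$ or $x_3>c$, and by symmetry we assume $x_2<c$.

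By Claim~1, $x_1$ precedes $x_2$. By Claim~2, $x_3$ then precedes $x_2$. Since $x_2>c-\rho(c)$, Claim~1 applied to $x_2,x_3$ rules out $x_3\le c$. So $x_3>c$, and the mirrored claims show that $x_4$ precedes $x_3$, and then that $x_2$ precedes $x_3$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm_three}
For an instance of (P0), let $C$ be the least number of intervals $I(c)$, $c\in\R$, that cover $[\mu_{\min},\mu_{\max}]$, and let $\kappa=\lceil\sqrt{\beta(\overline r-\underline r)}\,\rceil$. Algorithm~\ref{algo1} returns a globally optimal policy after at most
\[
3C+2\ \le\ 3N^*+3\kappa+2
\]
solves. If $\eta^*>-\mu_{\min}$, the term $3\kappa$ can be omitted.
\end{theorem}

\begin{proof}
We have $\rho(\underline r)\ge\mu_{\min}-\underline r$ and $\rho(\overline r)\ge\overline r-\mu_{\max}$. By \eqref{eq_Q}, all loop queries lie in $[\mu_{\min},\mu_{\max}]$, so Lemma~\ref{lem_three} bounds their number by $3C$. The output is optimal by Lemma~\ref{lem_dom}(a).

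By Lemma~\ref{lem_dom}(c), $N^*$ intervals cover the part of $[\mu_{\min},\mu_{\max}]$ to the right of $-\eta^*$. This proves the last assertion. For the remaining part, nonnegativity of the variance gives
\[
\tilde\eta^*(y)\ge\min_{m\in\R}\{-m+\beta(y-m)^2\}=-y-\frac1{4\beta}.
\]
At $c_j=-\eta^*-(j^2+j+\frac12)/\beta$ this yields $\rho(c_j)\ge(j+\frac12)/\beta$, that is,
\[
I(c_j)\supseteq\big[-\eta^*-(j+1)^2/\beta,\ -\eta^*-j^2/\beta\big].
\]
Since $-\eta^*\le\overline r$, the intervals with $0\le j<\kappa$ cover all points of $\Omega$ not exceeding $-\eta^*$. Hence $C\le N^*+\kappa$.
\end{proof}

The next theorem limits both the factor in Theorem~\ref{thm_three} and the bound in terms of $|\D|$.

\begin{theorem}\label{thm_two}
Fix $\beta$ and $\Omega$. For every deterministic algorithm for (P0) and every $n\ge2$, there is an instance with $|\D|=n$ and $N^*\le n+1$ on which the algorithm makes at least $2n-1$ solves.
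\end{theorem}

\begin{proof}
By continuity we can choose $e\in\R$ and $\underline r<\alpha<\omega<\overline r$ such that $0<e+m<\beta\phi(m)$ on a neighborhood of $[\alpha,\omega]$. For $m\in[\alpha,\omega]$, the pair $P(m)=(m,(e+m)/\beta)$ is feasible and has objective value $e$.

In a first phase, answer each query $y$ by $P(m)$, where $m$ is the point of $[\alpha,\omega]$ nearest to $y$. The phase is complete once $n-2$ distinct points of $(\alpha,\omega)$ have been queried. Let $Z$ consist of $\alpha$, $\omega$ and the points of $(\alpha,\omega)$ queried in this phase. In the MDP with pairs $P(z)$, $z\in Z$, all these answers are valid and $\rho(y)=\dist(y,Z)$. Continue the run on this MDP.

Each component of $\R\setminus Z$ contains a point that must be covered according to Lemma~\ref{lem_dom}(c). An interval $I(y)$ meets a component only if $y$ belongs to it. So the algorithm cannot stop before it has queried every component. No query of the first phase lies in a bounded component, so the phase is completed and $|Z|=n$. The number of solves is at least $(n-2)+(n+1)$.

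By Lemma~\ref{lem_dom}(a), the points $\underline r$, $\overline r$ and the $n-1$ midpoints of consecutive points of $Z$ form a certificate.
\end{proof}

\noindent\textbf{Remark~2.} The bound $2|\D|-1$ is attained if the algorithm of Xia and Ma first queries $\underline r$ and $\overline r$. Then either nothing remains, or two policies have been removed and one interval remains. By the proof of their Theorem~1, each later solve either removes a new policy and adds at most one interval, or removes an interval. The total is at most $2+(|\D|-2)+(|\D|-1)$. This is also the classical count of \cite{Eisner76} for tracing a parametric optimum.

\medskip
We now turn to (PV). We search dyadic cubes in order of their lower bounds, as in the certified method of \cite{Bachoc21}. Plain subdivision may visit arbitrarily many scales. We therefore surround each cube with queries that allow it to skip the scales at which nothing changes. Skipping empty scales is familiar from mesh generation \citep{Bern94}, but here the points that determine the scales are unknown, and so is $\eta^*$. All cubes below are closed, and $L$ and $U$ are updated after each query.

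\begin{algorithm}[htbp]
\caption{Cube search for (PV).}\label{algo2}
\begin{algorithmic}[1]
\State Set $\mathcal F=\{[0,1]^k\}$, $L\equiv-\infty$ and $U=+\infty$.
\While{some $B\in\mathcal F$ has $\min_B L<U$}
\State Remove from $\mathcal F$ a cube $B$ with least $\min_BL$. Let $z$ be its center and $s$ its side.
\State Query the $2k$ \emph{guard points} $z\pm ks\,\mathbf e_j$, where $\mathbf e_j$ is the $j$-th unit vector.
\State Query a minimizer $x_B$ of $L$ on $B$.
\State Put $W=\{x\in B:L(x)<U\}$.
\If{$W\ne\varnothing$}
\State Let $s'$ be the largest power of two not exceeding $\min\{s/2,\operatorname{diam}_\infty W\}$.
\State Add to $\mathcal F$ the dyadic subcubes of $B$ of side $s'$ that meet $W$.
\EndIf
\EndWhile
\State \Return the best policy found.
\end{algorithmic}
\end{algorithm}

We call the added cubes the \emph{children} of $B$. A nonempty $W$ is relatively open in $B$, so its diameter is positive. Since $\operatorname{diam}_\infty W\le2s'$, there are at most $4^k$ children. The cubes of $\mathcal F$ always cover $\{x\in\Omega:L(x)<U\}$. By Lemma~\ref{lem_dom}(a), the algorithm therefore stops only at a certificate.

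\begin{lemma}[Scale-free counting]\label{lem_count}
Let $V\subset\R^k$ be a nonempty finite set such that $\rho(y)\ge\dist(y,V)$ for all $y\in\R^k$. Then Algorithm~\ref{algo2} stops after $O_k(|V|)$ solves.
\end{lemma}

\begin{proof}
A selected cube has $\min_BL\le\eta^*$. This is clear if $U=\eta^*$. Otherwise $L(\mu^{d^*})\le\eta^*<U$, so $\mu^{d^*}$ lies in a cube of $\mathcal F$, and the claim follows from the selection rule.

Consider any finite initial part of the run. Call a processed cube \emph{internal} if one of its children is also processed. It suffices to bound the number of internal cubes by $O_k(|V|)$.

Fix an internal cube $B$ with center $z$ and side $s$. A child of $B$ is selected later and $L$ only increases. Hence some $x'\in B$ has $L(x')\le\eta^*$ after $B$ has been processed. For each guard point $c$ of $B$, choose a nearest point $v(c)\in V$. Let $V_B$ be the set of these points and $\Delta$ its diameter.

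\emph{Step 1: localization.} Suppose that $x\in B$ and $\delta\ge0$ satisfy $L(x)\le\eta^*+\delta^2$ at some time after the guard points are queried. We claim that
\begin{equation}\label{eq_local}
\|x-v\|\le3\sqrt k\,(\Delta+\delta)\qquad\text{for all }v\in V_B .
\end{equation}
Put $u=x-v$, which we may assume nonzero. Choose $j$ with $|u_j|=\|u\|_\infty$, and take the guard point $c=z+ks\operatorname{sgn}(u_j)\mathbf e_j$. Then $0<\|c-x\|\le3ks/2$ and
\[
\langle c-x,u\rangle\ge ks\|u\|_\infty-\frac s2\|u\|_1\ge\frac{ks}2\|u\|_\infty\ge\frac{\sqrt k\,s}2\|u\| .
\]
Projecting $c-v=(c-x)+u$ onto the direction of $c-x$ gives
\[
\|c-v\|\ge\|c-x\|+\frac{\|u\|}{3\sqrt k}.
\]
On the other hand, \eqref{eq_L} gives $\rho(c)\le\|c-x\|+\delta$, and so
\[
\|c-v\|\le\|c-v(c)\|+\Delta\le\rho(c)+\Delta\le\|c-x\|+\delta+\Delta .
\]
The last two displays prove \eqref{eq_local}.

\emph{Step 2: the children are small.} When $x_B$ is chosen, $L(x_B)\le L(x')\le\eta^*$. By \eqref{eq_local} with $\delta=0$, both $x_B$ and $x'$ are within $3\sqrt k\Delta$ of each $v\in V_B$. Since $L(x')\le\eta^*$ still holds after $x_B$ is queried,
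\[
\rho(x_B)\le\|x_B-x'\|\le6\sqrt k\,\Delta .
\]
After this query, $U\le\eta^*+\rho(x_B)^2$. Applying \eqref{eq_local} with $\delta=\rho(x_B)$ shows that $W$ lies in a ball of radius $21k\Delta$. As $W$ has positive diameter, $\Delta>0$, and the children have side at most $42k\Delta$.

We also need a lower bound on $s$. Each guard point satisfies
\[
\|v(c)-x'\|\le\rho(c)+\|c-x'\|\le2\|c-x'\|\le3ks,
\]
so $\Delta\le6ks$.

\emph{Step 3: charging.} Order $V$ as $v_1,v_2,\dots$ by the farthest-first rule of \cite{Gonzalez85}: $v_j$ maximizes the distance $t_j$ to $\{v_1,\dots,v_{j-1}\}$, and $t_1=\infty$. The $t_j$ are nonincreasing. So the points with $t_j>\Delta/3$ form an initial segment, and every point of $V$ is within $\Delta/3$ of this segment.

Take two points of $V_B$ at distance $\Delta$, and for each a point of the segment within $\Delta/3$ of it. The latter points are distinct, say $v_i$ and $v_j$ with $i<j$. Then $\Delta/3<t_j\le\|v_i-v_j\|\le5\Delta/3$. Charge $B$ to $j$. By Step~2,
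\begin{equation}\label{eq_charge}
s\ge\frac{t_j}{10k},\qquad \|x'-v_j\|\le3\sqrt k\Delta+\frac\Delta3\le10k\,t_j,
\end{equation}
and all descendants of $B$ have side at most $126k\,t_j$.

Fix $j$, and let $\lambda$ be the power of two in $[126k\,t_j,252k\,t_j)$. Map each $B$ charged to $j$ to itself if $s\le\lambda$, and otherwise to a dyadic subcube of side $\lambda$ containing $x'$. Two processed cubes have disjoint interiors unless one is a descendant of the other. Hence the charged cubes with $s>\lambda$ have disjoint interiors, and the map is at most two-to-one.

By \eqref{eq_charge}, every image has side between $t_j/(10k)$ and $252k\,t_j$, and lies at distance at most $10k\,t_j$ from $v_j$. There are at most $1+\log_2(2520k^2)$ such sides, and at most $(200k^2+2)^k$ such dyadic cubes of each side. So $O_k(1)$ cubes are charged to each $j$.
\end{proof}

\begin{theorem}\label{thm_upper}
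On every instance of (PV), Algorithm~\ref{algo2} returns a globally optimal policy after $O_k(|\D|)$ solves. If $\eta^*>0$, the number of solves is also $O_k((N^*)^{\lceil k/2\rceil})$.
\end{theorem}

\begin{proof}
The first bound is Lemma~\ref{lem_count} with $V=\{\mu^d:d\in\D\}$.

For the second, take a certificate $y_1,\dots,y_{N^*}$. Let $Q$ be the polytope of all $(m,q)\in[0,1]^k\times\R$ with
\[
q\le\sum_jm_j,\qquad q-2\langle y_i,m\rangle+\|y_i\|^2\ge\tilde\eta^*(y_i)\quad(1\le i\le N^*).
\]
In terms of $\sigma=q-\|m\|^2$, these constraints read $L(m)\le\sigma\le\phi(m)$. So $Q$ contains the point $(\mu^d,\sigma^d+\|\mu^d\|^2)$ of every policy.

We claim that $\sigma\ge\eta^*$ on $Q$. Otherwise, a segment from a point with $\sigma<\eta^*$ to the point of $d^*$ would contain a point with $0<\sigma<\eta^*$. That point gives a feasible pair, contradicting Lemma~\ref{lem_dom}(b).

Let $V$ be the set of $m$-components of the vertices of $Q$. An affine function attains its minimum on $Q$ at a vertex. Hence, for every $y$,
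\[
\tilde\eta^*(y)\ge\min_{(m,q)\in Q}\{q-2\langle y,m\rangle+\|y\|^2\}\ge\eta^*+\dist(y,V)^2 ,
\]
and Lemma~\ref{lem_count} applies. By the upper bound theorem \citep{McMullen70}, a polytope in $\R^{k+1}$ defined by $n$ inequalities has $O_k(n^{\lfloor(k+1)/2\rfloor})$ vertices. Taking $n=N^*+2k+1$ completes the proof.
\end{proof}

For $k\le2$, Theorem~\ref{thm_upper} gives a constant factor. To show that the larger exponents are necessary, we hide many policies between a few balls.

\begin{lemma}[Many points, few balls]\label{lem_balls}
Let $\ell=\lceil k/2\rceil$ and $n\ge4$. There are a set $Z\subset[\frac13,\frac23]^k$ of $(n-3)^\ell$ points and at most $\ell n+2$ closed balls covering $[-1,2]^k$, such that no point of $Z$ is interior to a ball.
\end{lemma}

\begin{proof}
Take the product of $\ell$ regular $n$-gons, and multiply it by a segment if $k$ is even. This is a $(k+1)$-dimensional polytope with at most $\ell n+2$ facets, whose vertices lie on a sphere. Each facet cuts off a closed cap of the sphere. The caps cover the sphere, and no vertex is interior to a cap. A vertex lies in a cap only if it lies on the corresponding facet.

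Project stereographically from a vertex $o$. Let $Z$ be the image of the $(n-3)^\ell$ vertices that share no facet with $o$. Caps of facets not containing $o$ become closed balls. The other caps become closed half-spaces disjoint from $Z$. Apply a similarity to place $Z$ in $[\frac13,\frac23]^k$. Each half-space $H$ is at positive distance from $Z$, so it can be replaced by a large ball that contains $H\cap[-1,2]^k$ and misses $Z$.
\end{proof}

\begin{theorem}\label{thm_lower}
Let $\ell=\lceil k/2\rceil$ and $n\ge4$. For every deterministic algorithm for (PV), there is an instance with $\eta^*=1/16$ and $N^*\le\ell n+3$ on which the algorithm makes at least $(n-3)^\ell$ solves.
\end{theorem}

\begin{proof}
Use the set and the balls of Lemma~\ref{lem_balls}, and put $e=1/16$. We may assume that no query is repeated. We answer queries while keeping a small translation $\theta$ of the configuration undecided.

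We maintain a nonempty open set $\Theta\subset(-\frac1{12},\frac1{12})^k$, a set $Z'\subset Z$, and a list of \emph{fixed} pairs with variances in $(e,2e)$. Initially $\Theta$ is the whole cube, $Z'=Z$ and the list is empty. Given $\theta$, the \emph{hidden} pairs are $(z+\theta,e)$ for $z\in Z'$. All these pairs are feasible, because their means lie in $[\frac14,\frac34]^k$, where $\phi\ge3/16$. The \emph{cost} of $(m,\sigma)$ at $y$ is $\sigma+\|y-m\|^2$. We preserve two properties for all $\theta\in\Theta$:
\begin{enumerate}
\item[(i)] At each past query, the answer has least cost among the fixed pairs, and strictly smaller cost than every hidden pair.
\item[(ii)] For each ball, with center $c$ and radius $R$, every fixed pair has cost greater than $e+R^2$ at $c+\theta$.
\end{enumerate}

On a query $y$, choose $\theta_0\in\Theta$ such that the distances $\|y-z-\theta_0\|$, $z\in Z'$, are distinct. This excludes only finitely many hyperplanes. Remove the point $z$ with the least distance from $Z'$, and fix the pair $(z+\theta_0,e+\varepsilon)$. Here $\varepsilon\in(0,e)$ is so small that, for $\theta=\theta_0$, this pair still has smaller cost at $y$ than every remaining hidden pair. Answer with a fixed pair of least cost at $y$.

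Property (i) holds at $\theta_0$ for the new query by the choice of $\varepsilon$. It holds for earlier queries because we have only raised the cost of a hidden pair. Property (ii) holds at $\theta_0$ because $\|z-c\|\ge R$ and $\varepsilon>0$. All conditions involving $\theta$ are strict, so we can shrink $\Theta$ to a neighborhood of $\theta_0$ on which both properties hold.

Continue until the algorithm stops or has made $|Z|-1$ queries. Choose $\theta\in\Theta$, and realize the fixed and hidden pairs by Lemma~\ref{lem_real}. By (i), all answers are valid. A hidden pair remains, so $\eta^*=e$, while every answer has variance greater than $e$. The algorithm therefore cannot have stopped, and it makes at least $|Z|$ solves on this instance.

To certify the optimum, query the translated center $c+\theta$ of each ball. By (ii) and Lemma~\ref{lem_balls}, $\tilde\eta^*(c+\theta)\ge e+R^2$. The translated balls cover $\Omega$, so $L\ge e$ on $\Omega$. One more query, at the mean of a hidden pair, gives $U=e$. By Lemma~\ref{lem_dom}(a), $N^*\le\ell n+3$.
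\end{proof}

\noindent\textbf{Remark~3.} The assumption $\eta^*>0$ in the second part of Theorem~\ref{thm_upper} is necessary. Run the same adversary with $e=0$ and $0<\varepsilon<1/16$. It still forces $|Z|$ solves, although a single answer with variance zero is a certificate.

\section{A Numerical Example}\label{section_example}

We compare Algorithm~\ref{algo1} with the two algorithms of \cite{XiaMa23} on an explicit family. When the query $y$ returns $d$, their first algorithm removes from $\Omega$ the interval
\begin{equation}\label{eq_XM}
[\,y-|y-\mu^d|,\ y+|y-\mu^d|\,].
\end{equation}
Their ``Plus'' version also removes $(-\infty,-\eta^d]$. Both stop when nothing is left.

\begin{theorem}\label{thm_example}
For every $n\ge4$ there is an instance of (P0) with $\beta=1$, rewards in $[-1,3]$, $4n+2$ states and at most two actions per state, on which Algorithm~\ref{algo1} makes at most $8$ solves. Both algorithms of Xia and Ma make at least $2^{n-3}$ solves on it, even if their choice of pseudo means is changed arbitrarily.
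\end{theorem}

\begin{proof}
Put $\tau=1/(n+1)$. The MDP has a node $E_0$ in layer $0$, and nodes $D_j,E_j$ in layers $j=1,\dots,n$. Each node consists of two states visited in succession. Their rewards are as follows.
\[
\begin{array}{c|cccc}
\text{node}&E_j\ (j<n)&D_j\ (j<n)&E_n&D_n\\\hline
\text{rewards}&0,\ 0&\pm2^{j-n}\sqrt\tau&\pm(1-\tau/4)&1\pm(1+\tau/4)
\end{array}
\]
For $j<n$, node $E_j$ leads to $D_{j+1}$ or $E_{j+1}$ with equal probability. On leaving $D_j$, the controller chooses between these two nodes. Layer $n$ leads to $E_0$. The first state of $E_0$ has an additional action, a self-loop with reward $m^*=-\tau+\tau^2/2$. This state is always reachable, so every policy is unichain.

Policies using the self-loop have mean $m^*$, variance zero and objective value $-m^*$. Call the other policies \emph{cycling}. For a cycling policy, let $w_j$ be the probability that a cycle visits $D_j$. Then
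\[
w_0=0,\qquad w_{j+1}=(1\pm w_j)/2,
\]
where the controller chooses the signs. This is a Klee--Minty recursion; see \cite{Gartner13} for its use in constructing large planar projections. By induction, $w_n$ ranges over the odd multiples of $2^{-n}$ in $(0,1)$. For either sign,
\[
w_{j+1}(1-w_{j+1})=\tfrac14\big[w_j(1-w_j)+1-w_j\big],
\]
and hence $w_n(1-w_n)=\sum_{j=0}^{n-1}4^{j-n}(1-w_j)$.

Each layer has stationary probability $\tau$. So the mean is $\tau w_n$, and the second moment is
\[
\tau^2\sum_{j=0}^{n-1}4^{j-n}w_j+\tau(1+\tau)w_n+\tau(1-\tau/4)^2 .
\]
Subtracting $\tau^2w_n^2+\tau w_n$ shows that all cycling policies have the same objective value
\[
\tau(1-\tau/4)^2+\tau^2\,\frac{1-4^{-n}}3=-m^*+\gamma,
\qquad \gamma=\tau^2\Big(\frac{1-4^{-n}}3+\frac\tau{16}\Big).
\]
Thus $\eta^*=-m^*>0$. Since $n\ge4$, we have $\tau^2/4<\gamma<0.35\tau^2$ and $|m^*|\ge0.9\tau$.

The cycling policies have means in $(0,\tau)$ and height $\sqrt\gamma>\tau/2$. Therefore $I(m^*/2)\supseteq[m^*,0]$ and $I(\tau/2)\supseteq[0,\tau]$. So $C\le2$, and Theorem~\ref{thm_three} gives at most $8$ solves.

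The algorithms of Xia and Ma must remove the $2^{n-2}$ cycling means that exceed $\tau/2$. The half-lines $(-\infty,-\eta^d]$ contain none of them. If the answer is a cycling policy, no cycling mean is strictly nearer to $y$ than $\mu^d$, so \eqref{eq_XM} contains at most two of them. If the answer uses the self-loop, then comparison with the least cycling mean $\mu_1=2^{-n}\tau$ gives $(y-m^*)^2\le\gamma+(y-\mu_1)^2$. Hence
\[
2y-m^*\le\mu_1+\frac\gamma{\mu_1-m^*}<\frac\tau{16}+\frac{0.35}{0.9}\,\tau<\frac\tau2 .
\]
In this case \eqref{eq_XM} has endpoints $m^*$ and $2y-m^*$, and contains none of them. So at least $2^{n-3}$ solves are needed.
\end{proof}

\noindent\textbf{Remark~4.} If the self-loop is deleted, all $2^{n-1}$ policies are optimal and have distinct means. By Lemma~\ref{lem_dom}(c), a certificate must then have a query between any two consecutive means, so $N^*\ge2^{n-1}-1$. Hence no algorithm in our class, randomized or not, makes a number of solves polynomial in the numbers of states and actions on all instances.

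\section{Discussion and Conclusion}\label{section_conclusion}

Among deterministic pseudo-mean algorithms, the worst-case bound of Xia and Ma can be lowered by two solves and no more. Much more can be gained on individual instances. Comparing every solve with the best policy found, and querying where the lower bound is least, comes within a factor $3$ of the smallest certificate, up to an additive constant. For total variance with a positive minimum, a constant factor remains possible with two reward components, and the optimal exponent in dimension $k$ is $\lceil k/2\rceil$.

We have not determined the best factor for (P0), which lies between $2$ and $3$. The adversaries in Theorems~\ref{thm_two} and~\ref{thm_lower} are adaptive, and we do not know whether randomization lowers the factor or the exponent. Finally, our lower bounds count solves and do not apply to algorithms that inspect the transition probabilities.

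\end{document}
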